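# Simple Causes of Second-Level Complexity in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters and Elkind (2015) gave ordinal conditions on a class of hedonic games that make it NP-hard to decide whether a stable outcome exists, and asked for a similar framework for $\Sigma_2^p$-hardness. We provide one. For polynomially representable classes, existence of core and strict core outcomes is $\Sigma_2^p$-complete if the class can express either of two attitudes: agents shun enemies and otherwise judge a coalition by its best member, or agents want their friends to be a majority and treat an even split like a pair. For strong Nash stability and its strict variant we need no new assumptions: those under which Peters and Elkind prove NP-hardness of the strict variant already imply $\Sigma_2^p$-completeness of both, with strict rankings and at most four friends per agent. As applications, we settle the complexity of the core and strict core in median, midrange and B-hedonic games, of the strict core in fractional hedonic games, and of strong Nash stability in additively separable games and under explicit coalition lists.

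## 1 Introduction

In a hedonic game, agents are divided into coalitions, and each agent cares only about who shares her coalition [Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002]. A partition that no group wishes to upset may fail to exist. How hard it is to decide existence depends on the stability concept and on the language in which preferences are written.

Peters and Elkind [2015] showed that one need not treat each language separately. If agents may rank pairs freely and are mildly averse to enemies, then non-emptiness of the core is NP-hard to decide, and related conditions cover other stability concepts. For group deviations, however, the natural upper bound is $\Sigma_2^p$. Their paper ends by asking whether the framework extends to $\Sigma_2^p$-hardness, and to the problem of verifying a given partition.

Tight bounds are known for some individual classes. Woeginger [2013] proved $\Sigma_2^p$-completeness for the core of additively separable games. Peters [2017] extended this to the strict core and to sparse symmetric valuations, and Ohta et al. [2017] treated games with friends, enemies and neutrals. Aziz et al. [2019] settled the core of fractional hedonic games, even for symmetric 0/1 valuations. These reductions rely on the utility function at hand. The meta-theorems of Zech and Bullinger [2025] apply to several classes at once, but concern the dynamics of single-agent deviations.

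In this paper we answer both questions of Peters and Elkind. For the core their hypotheses cannot suffice unless $\mathrm{NP}=\Sigma_2^p$, because they hold in classes where the problem lies in NP. We identify two ordinal causes of $\Sigma_2^p$-hardness, optimism and a desire for majorities, each combined with a suitable aversion to enemies. For strong Nash stability and its strict variant we keep their hypotheses for the latter and strengthen the conclusion. We know of no earlier $\Sigma_2^p$-hardness result for these two concepts in any class of hedonic games. Table 1 lists some consequences.

| | SSNS | SNS | SCR | SIS | CR |
|---|---|---|---|---|---|
| Coalition lists of length $\le 9$ | **Σ** | **Σ** | (NP-c.) | | (NP-c.) |
| $r$-Approval, fixed $r\ge4$ | **Σ** | **Σ** | NP-c. | | NP-c. |
| Additively separable | **Σ** | **Σ** | (Σ) | (Σ) | (Σ) |
| Fractional (FHGs) | **Σ** | **Σ** | **Σ** | **Σ** | (Σ) |
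| Modified FHGs | **Σ** | **Σ** | **Σ** | **Σ** | **Σ** |
| Midrange | **Σ** | **Σ** | **Σ** | **Σ** | **Σ** |
| B-hedonic | **Σ** | **Σ** | **Σ** | **Σ** | **Σ** |
| Social FHGs | | | **Σ** | **Σ** | (Σ) |
| Median | | | **Σ** | **Σ** | **Σ** |
| $\mathcal{WB}$-preferences with ties | | | | | **Σ** |

*Table 1: Complexity of deciding existence. Σ means $\Sigma_2^p$-complete. Bold entries are, to our knowledge, new, and bracketed entries follow from earlier work. For $r$-approval we add only membership in NP. Blank entries are not classified here.*

## 2 Preliminaries

A *hedonic game* consists of a set $N$ of $n$ agents and, for each $i\in N$, a weak order $\succcurlyeq_i$ on the coalitions containing $i$. For a partition $\pi$ of $N$, the coalition containing $i$ is denoted $\pi(i)$.

A non-empty coalition $S$ *blocks* $\pi$ if $S\succ_i\pi(i)$ for all $i\in S$. It *weakly blocks* $\pi$ if all these preferences hold weakly and one holds strictly. The *core* (CR) consists of the partitions with no blocking coalition, and the *strict core* (SCR) of those with no weakly blocking coalition.

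The remaining concepts are due to Karakaya [2011] and Aziz and Brandl [2012]. A non-empty set $H$ of *deviators* can *reach* $\pi'$ from $\pi$ if any two agents outside $H$ are together in $\pi'$ exactly when they are together in $\pi$. The partition $\pi$ is

- *strong Nash stable* (SNS) if no such move makes all deviators better off;
- *strict strong Nash stable* (SSNS) if no such move makes some deviator better off and no deviator worse off;
- *strong individually stable* (SIS) if no such move makes all deviators better off while harming nobody in their new coalitions.

We use the implications SSNS ⇒ SNS ⇒ SIS ⇒ CR and SSNS ⇒ SCR ⇒ SIS. An agent whose coalition does not change can be dropped from $H$, so we always assume that every deviator's coalition changes.

Throughout, $\mathcal C$ is a *polynomially representable* class: its games have encodings of length at least $n$ and polynomial in $n$, from which two coalitions can be compared in polynomial time. For a stability concept $\alpha$, the problem $\alpha$-EXISTENCE asks whether a given game in $\mathcal C$ has an $\alpha$-stable partition, and $\alpha$-VERIFICATION asks whether a given partition is $\alpha$-stable. Deviations can be checked in polynomial time, so these problems lie in $\Sigma_2^p$ and coNP respectively.

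## 3 Properties of Preferences

Each agent $i$ has a weak order $\ge_i$ on $N$ in which nobody else is tied with $i$. Agents above $i$ are her *friends* and agents below $i$ are her *enemies*. The indifference classes of her friends are her *levels*. A profile of such orders is *strict* if it has no ties, and *mutual* if friendship is symmetric. In the mutual case, graph-theoretic terms refer to the friendship graph.

The first four properties come from Peters and Elkind [2015].

*Consistent on pairs.* If each of $j,k$ is a friend of $i$ or $i$ herself, then $\{i,j\}\succcurlyeq_i\{i,k\}$ exactly when $j\ge_i k$.

*Monotone on triangles.* For friends $j\ge_i j'>_i k>_i k'$ we have $\{i,j,k\}\succ_i\{i,j',k'\}$.

*Triangle-appreciating.* For consecutively ranked friends $j>_ik>_i\ell$ we have $\{i,j,\ell\}\succ_i\{i,j\}$.

*$\{a\text{-}b\}$-toxic.* Whenever $S$ contains exactly $a$ friends and at least $b$ enemies of $i$, we have $\{i\}\succcurlyeq_i S$. The *strict* version requires $\{i\}\succ_i S$. The *weak* version requires $\{i,j\}\succ_iS$ for every friend $j$. A list of pairs, as in $\{0\text{-}1,1\text{-}1\}$-toxic, denotes the conjunction.

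None of these gives an agent a reason to want a large coalition. The following new properties do.

*Optimistic* ('$9+1+1>5$'). If neither $S$ nor $T$ contains an enemy of $i$, and $i$ ranks the best member of $S$ strictly above the best member of $T$, then $S\succ_iT$.

*Majority-appreciating.* If more than half of the members of $S$ are friends of $i$, then $S\succ_i\{i,j\}$ for every friend $j$.

*Pair-like on even splits.* Suppose exactly half of the members of $S$ are friends of $i$, with $j$ the best and $k$ the worst of them. Then $\{i,j\}\succcurlyeq_iS\succcurlyeq_i\{i,k\}$, and the first preference is strict if $j>_ik$.

Here $i$ counts as a member of $S$ but not as her own friend. Thus a pair with a friend is itself an even split.

We say that $\mathcal C$ *realizes* a list of properties on a family of profiles if, given a profile in the family, one can construct in polynomial time a game in $\mathcal C$ on the same agents in which every agent's preferences have these properties.

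## 4 Hardness Results

Our first theorem concerns agents who avoid enemies but accept mediocre company for the sake of one good friend.

**Theorem 1.** *Suppose that, on mutual profiles with at most four levels per agent, $\mathcal C$ realizes preferences that are optimistic, $\{0\text{-}1\}$-toxic, and weakly $\{k\text{-}1\}$-toxic for all $k\ge1$. Then CR-, SIS- and SCR-EXISTENCE for $\mathcal C$ are $\Sigma_2^p$-complete. If the preferences are also strictly $\{0\text{-}1,1\text{-}1\}$-toxic, then so are SNS- and SSNS-EXISTENCE.*

In median games, a single excellent or terrible member hardly affects the value of a large coalition. The next theorem covers such classes.

**Theorem 2.** *Suppose that, on all profiles (not necessarily mutual) with at most three levels per agent, $\mathcal C$ realizes preferences that are consistent on pairs, majority-appreciating, pair-like on even splits, $\{0\text{-}1\}$-toxic, and weakly $\{k\text{-}k\}$-toxic for all $k\ge1$. Then CR-, SIS- and SCR-EXISTENCE for $\mathcal C$ are $\Sigma_2^p$-complete.*

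**Remark 1.** Both proofs remain valid if ties in the constructed profiles are broken arbitrarily. Hence the bound on levels may be replaced by the requirement that profiles be strict.

A strong Nash deviation can be large even when every coalition is small. This lets us dispense with the new properties.

**Theorem 3.** *Suppose that, on strict mutual profiles with at most four friends per agent, $\mathcal C$ realizes preferences that are consistent on pairs, triangle-appreciating, monotone on triangles, strictly $\{0\text{-}1,1\text{-}1\}$-toxic, and weakly $\{2\text{-}1,3\text{-}3\}$-toxic. Then SNS- and SSNS-EXISTENCE for $\mathcal C$ are $\Sigma_2^p$-complete.*

All of these hypotheses are among those from which Peters and Elkind [2015, Theorem 3 and Remark 2] derive NP-hardness of SSNS-EXISTENCE.

**Remark 2.** Whenever one of the three theorems applies to $\mathcal C$ and $\alpha$, its proof also shows that $\alpha$-VERIFICATION for $\mathcal C$ is coNP-complete.

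## 5 The Reductions

Let $\varphi$ be a CNF formula over $X\cup Y$ with three distinct variables in each clause. Call an assignment $\sigma$ of $X$ *winning* if no extension of it satisfies $\varphi$. Deciding whether a winning assignment exists is $\Sigma_2^p$-complete [Stockmeyer, 1976; Wrathall, 1976]. We repeat clauses whenever we need more of them.

Each reduction builds a profile and considers an arbitrary game with the assumed properties. It defines a partition $\pi_\sigma$ for each $\sigma$ and establishes two facts:

- If $\sigma$ is winning, then $\pi_\sigma$ is stable in the strongest sense claimed.
- If some partition is stable in the weakest sense claimed, then a winning assignment exists.

When $X=\varnothing$, these facts show that $\pi_\varnothing$ is stable exactly when $\varphi$ is unsatisfiable. This proves Remark 2.

Call an agent *sad* in $S$ if she strictly prefers every pair with a friend to $S$. Two mutual friends cannot both be sad in a core-stable partition. The hypotheses of each theorem imply:

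**(S1)** A pair with a better friend is strictly better, and any pair with a friend is strictly better than being alone.

**(S2)** An agent is sad in a coalition where she has no friend, or exactly one friend and some enemy, or exactly two friends and at least two enemies.

A *pentagon attached to $R$* consists of agents $g_1,\dots,g_5$, where $g_j$ has friends $g_{j+1}>g_{j-1}$ (indices mod 5), and $g_1$ also has a set $R$ of outside friends ranked above both. This is the odd-cycle gadget of Peters and Elkind.

**Lemma 1.** *Assume (S1) and (S2). In a core-stable partition, $g_1$ is not sad and is together with a member of $R$.*

*Proof.* Suppose not. Then each pentagon agent who is not sad is either paired with a neighbour, or is with both neighbours in a coalition of size at most 4. It suffices to find a sad $g_j$ such that $g_{j-1}$ is sad or paired with $g_{j-2}$, since then $\{g_{j-1},g_j\}$ blocks.

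If a coalition of size at most 4 contains three consecutive pentagon agents, take a member $g_j$ whose predecessor lies outside it. Otherwise the agents who are not sad come in pairs, so some agent is sad, and any sad $g_j$ will do. ∎

We now prove Theorem 1. Theorems 2 and 3 are proved in Appendices A and B. Private helpers and a cyclic chain of clause agents were used by Peters [2017]. Our blocking coalitions are cycles avoiding forbidden pairs, in the spirit of Gabow et al. [1976].

**Proof of Theorem 1.** Arrange the following *layers* in a cycle, which we may assume has length at least three:

- a layer containing only the *root* $\rho$;
- for each $x\in X$, a layer of two *selectors* $x,\bar x$;
- for each clause, a layer with one agent for each of its three literals.

Each layer agent other than $\rho$ is labelled by her literal. Two layer agents are friends unless their labels are complementary. Each layer agent $v\ne\rho$ has a *helper* $v'$ whose only friend is $v$. Attach a pentagon to $\{\rho\}$ and put $\rho'=g_1$. Finally, add an agent $a_\ell$ for each selector $\ell$. Friends are ranked as follows, with ties inside each group:

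$$
\begin{aligned}
\text{selector }\ell:&\quad a_\ell>\text{friends in the next layer}>\ell'>\text{other layer friends and }a_{\bar\ell},\\
\text{other layer agent }v:&\quad \text{friends in the next layer}>v'>\text{other layer friends},\\
a_\ell:&\quad \bar\ell>a_{\bar\ell}>\ell .
\end{aligned}
$$

This profile is mutual and has at most four levels per agent. Write $T_\ell=\{\ell,a_\ell,a_{\bar\ell}\}$. Every clique containing $a_\ell$ lies in $T_\ell$ or $T_{\bar\ell}$.

**Winning ⇒ Stable.** Let $\sigma$ be winning. Call a layer agent *active* unless she is a selector that is false under $\sigma$. The partition $\pi=\pi_\sigma$ consists of $T_\ell$ and $\{\ell'\}$ for each false selector $\ell$, the pair $\{v,v'\}$ for each active $v$, and the pairs $\{g_2,g_3\},\{g_4,g_5\}$. Only the *lonely* helpers of false selectors are sad in $\pi$.

We first show that it suffices to exclude moves to partitions into cliques.

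Suppose $S$ weakly blocks $\pi$. By $\{0\text{-}1\}$-toxicity, $S$ has a member who is not lonely. By toxicity, each such member is a friend of all other members. Two lonely agents have no common friend, so $S$ is a clique. By splitting off, $S$ reaches a partition into cliques.

Under strict $\{0\text{-}1,1\text{-}1\}$-toxicity, no agent at all is weakly better off with an enemy. Non-deviators who share a coalition were together in $\pi$, and so are friends. Thus every move that harms no deviator leads to a partition into cliques.

So suppose $H$ reaches a partition $\pi'$ into cliques and no deviator is worse off. We show that $H$ must be empty.

*Step 1: If $v$ is active and $\pi'(v)\ne\{v,v'\}$, then $v'\notin\pi'(v)$ and $v\in H$.* The two have no common friend, so they are separated. Then $v'$ has lost her best friend and is worse off, so the deviator among them is $v$.

*Step 2: If $\ell$ is a false selector, then $T_\ell\in\pi'$.* If $a_\ell\in H$, her new coalition is $\{a_\ell,\bar\ell\}$, $\{a_\ell,a_{\bar\ell}\}$ or $T_{\bar\ell}$. In the first case $\bar\ell$ is worse off, contrary to Step 1. In the other two, $\ell$ and $a_{\bar\ell}$ are separated although each loses her best friend. So $a_\ell\notin H$.

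If $\ell\in H$, her new coalition is $\{\ell,a_\ell\}$. Then $a_{\bar\ell}$ is worse off and is separated from the non-deviator $a_\ell$, which is impossible. Hence $\ell$ and $a_\ell$ stay together. Agent $a_{\bar\ell}$ cannot leave them without losing her best friend.

*Step 3: No active agent deviates.* By Step 1 and optimism, an active deviator $v$ is with a friend ranked above $v'$. By Step 2 this friend is an active agent in the next layer, and by Step 1 she also deviates. Continuing, the clique $\pi'(v)$ contains an active agent from every layer. Their labels are consistent, include all literals made true by $\sigma$, and include a literal of each clause. This contradicts the choice of $\sigma$.

Thus all pairs $\{v,v'\}$ of $\pi$ survive, and lonely agents have no friend available. Agents $g_2$ and $g_4$ already have their favourite cliques. Since $g_1$ is taken, $g_5$ does not deviate. Then $g_4$ is taken, so $g_3$ does not deviate either.

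**Stable ⇒ Winning.** Let $\pi$ be core-stable. By Lemma 1, $\rho$ is with $g_1$, who has no enemy in their coalition. So $\pi(\rho)$ contains no other layer agent, and $\{\rho,\rho'\}\succcurlyeq_\rho\pi(\rho)$.

Every other layer agent $v$ has $\pi(v)\succcurlyeq_v\{v,v'\}$, since otherwise this pair blocks. Hence $\pi(v)$ contains no enemy of $v$, and contains $v'$ or a better friend.

Suppose a layer agent $v$ is together with an agent $u$ of the next layer. Neither is $\rho$. Both $u'$ and (if it exists) $a_u$ are enemies of $v$, so $u$ is also together with an agent of her next layer. Continuing, we reach $\rho$, a contradiction.

Next, we cannot have both $a_x\in\pi(x)$ and $a_{\bar x}\in\pi(\bar x)$. These coalitions would be distinct, so $a_x$ and $a_{\bar x}$ would each have only her worst friend, and $\{a_x,a_{\bar x}\}$ would block. For each $x\in X$, let $\sigma$ make true a selector $\ell\in\{x,\bar x\}$ with $a_\ell\notin\pi(\ell)$. For every active $v\neq\rho$, the best member of $\pi(v)$ is now $v'$.

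Suppose an extension of $\sigma$ satisfies $\varphi$. Take $\rho$, the true selectors, and one true literal from each clause layer. They form a clique in which everybody has a friend in the next layer. By optimism this clique blocks. Hence $\sigma$ is winning. ∎

## 6 Applications

We now go through the classes of Table 1. The supporting arguments are in Appendix C.

**Individually Rational Coalition Lists.** Each agent lists her acceptable coalitions [Ballester, 2004]. Theorem 3 applies to lists with at most nine non-singleton entries, each of size at most three. The core problem is in NP here, because a blocking coalition must be listed. So strong Nash stability is harder than the core under this representation, unless $\mathrm{NP}=\Sigma_2^p$.

**B-hedonic games.** Coalitions containing an enemy are unacceptable, and the others are compared by their best members [Aziz et al., 2012]. Theorem 1 applies directly to all five concepts. By Remark 1 it does so even for strict rankings.

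**$\mathcal{WB}$-preferences.** Agents compare coalitions by their worst partner and break ties by their best partner. These preferences are not optimistic, but a variant of our first reduction shows that CR-EXISTENCE with ties is $\Sigma_2^p$-complete. Table 1 of Peters and Elkind lists this problem as NP-complete. Their argument gives NP-hardness, and membership in NP would imply $\mathrm{NP}=\Sigma_2^p$.

In the remaining classes, agent $i$ assigns a value $v_i(j)$ to each agent $j$, with $v_i(i)=0$.

**Ordered Weighted Sums.** An agent whose partners have values $y_1\ge\dots\ge y_s$ receives utility $\sum_k w_{s,k}y_k$. The weights are non-negative rationals computable in time polynomial in $s$. If $w_{s,1}>0$ and $w_{s,s}>0$ for all $s$, then Theorem 1 applies to all five concepts. This includes additively separable games (all weights $1$), FHGs (weights $1/(s+1)$), modified FHGs (weights $1/s$) and midrange games (utility $(y_1+y_s)/2$). For these four classes the values may be given in unary. Unlike the results of Peters [2017] and Aziz et al. [2019], ours do not restrict valuations to be symmetric.

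**Median Games and Social FHGs.** The utility of $S$ is the median or the mean, respectively, of $(v_i(j))_{j\in S}$. For even $|S|$ the median is the mean of the two middle values. In social FHGs all values are non-negative. Theorem 2 applies to both classes, using only the values $0,3n,3n+1,3n+2$.

**$r$-Approval.** An agent adds up the $r$ highest values among her partners, or all of them if there are fewer. Theorem 3 applies for $r\ge4$. For fixed $r$, the core and strict core problems are in NP, so the NP-hardness results of Peters and Elkind for them are tight.

## 7 Conclusions

Ordinal conditions on preferences suffice to place stability problems at the second level of the polynomial hierarchy, and the same conditions make verification coNP-complete. For the core, hardness comes from agents who want large coalitions. For strong Nash stability, triangles are enough.

Our conditions are sufficient but not necessary, as $\mathcal{WB}$-preferences show. A full classification of ordered weighted sums would be a natural next step. We also leave open the exact complexity of strong Nash stability for median games and for games in which only the worst partner matters.

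## A Proof of Theorem 2

Write $f_i(S)$ for the number of friends of $i$ in $S$. Under the hypotheses, $i$ is sad in $S$ exactly when $f_i(S)<|S|/2$.

Let $\varphi$ have $m\ge2|X\cup Y|$ clauses. Arrange $m+2$ layers in a cycle: a root layer $\{\rho\}$, a layer $\{z,\bar z\}$ for each $z\in X\cup Y$, and singleton *spacer* layers. The root layer and each variable layer are followed by a spacer. Let $A$ be the set of layer agents. The literals of $X$ are again called *selectors*.

Let $B$ contain an agent $(c,\tau)$ for each clause $c$ and each of the seven assignments $\tau$ to its variables that satisfy it. We add three kinds of gadgets.

- Spacers, literals of $Y$ and members of $B$ are *plain*. Each plain agent $v$ has a helper $v'$ whose only friend is $v$.
- A pentagon is attached to $\{\rho\}$, and $\rho'=g_1$.
- Each $x\in X$ has a hexagon $k_1,\dots,k_6$ with $k_1=x$ and $k_4=\bar x$. Its other four agents have friends $k_{j+1}>k_{j-1}$ only. For a selector $\ell$, let $\ell^+$ be her successor and $\ell'$ her predecessor on the hexagon.

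The *crowd* of $v\in A$ consists of $B$ and the next layer. The remaining friend lists are

$$
\begin{aligned}
\text{selector }\ell:&\quad \ell^+>\text{crowd}>\ell',\\
\text{other }v\in A:&\quad \text{crowd}>v',\\
u=(c,\tau)\in B:&\quad u'>\text{all of $A$ except the literals that $\tau$ makes false}.
\end{aligned}
$$

Nobody has more than three levels.

**Lemma 2.** *If $f_u(S)>|S|/2$ for some $u\in B\cap S$, and no member of $A\cap S$ is sad in $S$, then $S$ meets every layer.*

*Proof.* We have $f_u(S)\ge2$, so $S$ meets $A$. Suppose $S$ contains $v\in A$ but misses the layer after hers. Then $u$ and $v$ have no common friend in $S$. This is impossible, because $f_u(S)+f_v(S)>|S|$. ∎

### Winning ⇒ Stable

Let $\sigma$ be winning. In $\pi=\pi_\sigma$, pair every plain agent with her helper, and form $\{\rho,g_1\},\{g_2,g_3\},\{g_4,g_5\}$. On each hexagon, take the perfect matching that pairs the true selector with her predecessor and the false selector with her successor.

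Suppose $S$ weakly blocks $\pi$. Nobody is sad in $\pi$, so nobody is sad in $S$.

If $|S|=2$, then $S$ is a pair of mutual friends not in $\pi$. If it joins $A$ to $B$, its member in $B$ is worse off. Otherwise it is an unused pentagon or hexagon edge, and one of its ends loses her best friend. Hence $|S|\ge3$, and every member has at least two friends in $S$.

This excludes the helpers. An agent with only two friends can be in $S$ only if both are in $S$ and $|S|\le4$. Any of $g_2,\dots,g_5$ would therefore bring in the whole pentagon, so they are absent, and then so is $g_1$. Either of $k_2,k_3$ would force $S=\{k_1,k_2,k_3,k_4\}$, where $k_1$ is sad. The case of $k_5,k_6$ is symmetric. Thus $S\subseteq A\cup B$. Put $a=|S\cap A|$ and $b=|S\cap B|$.

If $b=0$, then the two friends of any member form a variable layer, whose agents have at most one friend in $S$. So $b>0$. Each $u\in B\cap S$ lacks $u'$, so an even split would make her worse off. Hence $f_u(S)>|S|/2$. By Lemma 2, $S$ meets every layer, so $a\ge m+2$. Moreover $(a+b)/2\le f_\rho(S)\le b+1$, so $a\le b+2$.

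If some $u\in B\cap S$ had an enemy in $A\cap S$, then $f_u(S)\le a-1\le(a+b)/2$. Hence every $(c,\tau)\in S$ agrees with all literals in $S$. Each variable has a literal in $S$, so $S$ contains at most one agent per clause. Therefore

$$m+2\le a\le b+2\le m+2 .$$

So $S$ contains exactly one agent per layer and one per clause, and its literals form a satisfying assignment. Each member of $A\cap S$ has $m+1=|S|/2$ friends in $S$, all in her crowd. A false selector would thus be worse off than with her successor. The satisfying assignment therefore extends $\sigma$, a contradiction.

### Stable ⇒ Winning

Let $\pi$ be core-stable. Each plain agent $v$ has $\pi(v)\succcurlyeq_v\{v,v'\}$, since otherwise this pair blocks. In particular no plain agent is sad.

**Lemma 3.** *If $S\in\pi$ contains a plain agent $p$, then $\rho\notin S$ and no member of $A\cap S$ is sad.*

*Proof.* Suppose $\rho\in S$. By Lemma 1, $g_1\in S$ and $f_{g_1}(S)\ge|S|/2$. Counting $g_1$ in place of $\rho$, at least half of $S$ consists of pentagon agents. Then $p$ is sad, a contradiction.

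Suppose a selector $\ell\in S$ is sad. As $\{\ell,\ell'\}$ does not block, $\ell'$ must be with both her friends in a coalition of size at most 4. So $S$ consists of these three agents and $p$. Then $p$ has at most one friend in $S$ and is sad. ∎

By Lemmas 2 and 3, no $u\in B$ has a majority of friends in $\pi(u)$. Every even split other than $\{u,u'\}$ is strictly worse for her than that pair. So $\pi(u)=\{u,u'\}$.

**Lemma 4.** *No coalition of $\pi$ meets two consecutive layers.*

*Proof.* Such a coalition $S$ contains a spacer, so Lemma 3 applies. Since $\rho\notin S$, we can choose $v,u\in S$ with $u$ in the layer after $v$, such that $S$ misses the layer after $u$. Agent $u$ has the enemy $v$, has nobody from her crowd, and is not sad. So she is a selector, and $S$ consists of $v$, $u$ and the two hexagon neighbours of $u$. But then $v$ is sad. ∎

Thus no $v\in A$ is with a member of her crowd. Call $v\in A$ *spoiled* if $\pi(v)\succ_v\{v,v'\}$. Only a selector can be spoiled. If she is, then she is paired with her successor, or is with both hexagon neighbours in a coalition of size at most 4.

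Suppose that both $k_1=x$ and $k_4=\bar x$ are spoiled. Their coalitions are distinct and contain $k_2$ and $k_5$ respectively. Hence $k_3$ and $k_6$ are sad. As $\{k_2,k_3\}$ does not block, $k_3\in\pi(k_2)$. So $\pi(k_1)$ is not a pair, and it contains $k_6$. Then $\{k_5,k_6\}$ blocks, a contradiction.

We can therefore choose $\sigma$ so that no true selector is spoiled. Suppose an extension of $\sigma$ satisfies $\varphi$. Let $S$ consist of $\rho$, the spacers, the true literals, and for each clause the agent of $B$ that agrees with the extension. Then $|S|=2m+2$. Each member of $B\cap S$ has $m+2$ friends in $S$, a majority, and is better off. Each $v\in A\cap S$ has $m+1$ friends in $S$, all ranked above $v'$, and is also better off. So $S$ blocks. Hence $\sigma$ is winning. ∎

## B Proof of Theorem 3

For a given agent, write $[j]$ for the pair with her $j$-th best friend, and $[jk]$ for the triple with her $j$-th and $k$-th best friends. The hypotheses give

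$$[12]\succ[13]\succ[1]\succ[2]\succ[3]$$

if she has three or four friends. If she has four, they also give

$$[13]\succ[14],\qquad [13]\succ[24],\qquad [23]\succ[24]\succ[2]\succ[3]\succ[4].$$

Besides the cases in (S2), an agent is sad if she has exactly two friends and an enemy in her coalition, or exactly three friends in a coalition of size at least 7.

### Construction

The friendship graph is assembled from *houses*. Each house has its own new *hosts*, one *home triangle*, and one or two *guest triangles*. The non-hosts in these triangles are its *residents* and *guests* respectively.

- $\mathrm{Single}(v_1,v_2\mid u_1,u_2)$ has one host $h$. She ranks the home triangle $\{h,v_1,v_2\}$ as $[13]$ and the guest triangle $\{h,u_1,u_2\}$ as $[24]$.
- $\mathrm{Double}(v\mid u_1)$ and $\mathrm{Double}(v\mid u_1,u_2)$ have two hosts $h,h'$, home triangle $\{h,h',v\}$ and guest triangles $\{h,h',u_j\}$. Each host ranks the other first, followed by $v$, $u_1$ and (if present) $u_2$.

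A *traveller* is a resident of one house and a guest of exactly one other. She ranks her guest triangle as $[13]$, with a host in first place, and her home triangle as $[24]$.

We use four kinds of *junction*. Their inputs $u_j$ and outputs $v_j$ are travellers. The last column gives a constraint on 0/1 values, which will record who moves.

| Junction | Houses | Constraint |
|---|---|---|
| Coupler | $\mathrm{Single}(v_1,v_2\mid u_1,u_2)$ | $u_1=u_2=v_1=v_2$ |
| Merge | $\mathrm{Double}(v_1\mid u_1,u_2)$ | $v_1=u_1+u_2$ |
| Fork | $\mathrm{Single}(s,s'\mid u_1,u_2)$, $\mathrm{Single}(v_1,v_2\mid s,s')$, $\mathrm{Single}(v_3,v_4\mid s,s')$ | $u_1=u_2=v_1+v_3$, $v_1=v_2$, $v_3=v_4$ |
| Valve | $\mathrm{Double}(m_1\mid u_1)$, $\mathrm{Double}(m_2\mid u_2)$, $\mathrm{Single}(v_1,v_2\mid m_1,m_2)$ | $u_1=u_2=v_1=v_2$ |

Call the hosts of a fork $h_0,h_1,h_2$, in the order listed. Agent $s$ ranks $h_1>s'>h_2>h_0$, and $s'$ does likewise with $s$ in place of $s'$. So their guest triangles are $[12]$ and $[23]$, and their home triangle is $[24]$.

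There is one valve for each literal $\ell$ of $X$, in which $m_1,m_2$ are travellers. It comes with an agent $z_\ell$ and two *plugs* $p_1,p_2$, which form a triangle $Q_\ell$. The hosts $h,h'$ of $\mathrm{Double}(m_j\mid u_j)$ insert $p_j$ in second place, so that their home triangle becomes $[13]$ and their guest triangle $[14]$. The valves of $x$ and $\bar x$ share two more agents $a,b$. The rankings are

$$
\begin{aligned}
p_j:&\ z_\ell>h>p_{3-j}>h', &\qquad z_\ell:&\ a>p_1>b>p_2,\\
a:&\ b>z_x>z_{\bar x}, & b:&\ a>z_{\bar x}>z_x .
\end{aligned}
$$

The gadget on $a,b,z_x,z_{\bar x}$ is taken from the proof of Theorem 3 of Peters and Elkind.

A *wire* from an output $v$ to an input $u$ consists of

$$\mathrm{Double}(e\mid v),\qquad \mathrm{Double}(e'\mid w,e),\qquad \mathrm{Double}(u\mid e'),$$

with new travellers $e,e'$. The outer houses are *relays* and the middle one is the *guard*. The new agent $w$ ranks the guard's hosts first and second. Her third friend is a helper $w'$, who has no other friend.

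A *flow* gives each wire a value in $\{0,1\}$ so that all junction constraints hold. We choose the wiring so that flows correspond to the 0/1 solutions of the following system. It has an unknown $t$, an unknown for each literal, and an equation $t=y+\bar y$ for each $y\in X\cup Y$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ it has fresh unknowns $\mu,\lambda_j,\nu_j$ and equations

$$t=\lambda_1+\mu,\qquad \mu=\lambda_2+\lambda_3,\qquad \ell_j=\lambda_j+\nu_j\quad(j=1,2,3).$$

If $t=0$, all unknowns vanish. The literal values that occur in solutions with $t=1$ are exactly the satisfying assignments of $\varphi$.

For each equation $\xi=\eta+\zeta$, take a fork and two merges. Wire the fork's outputs $v_1,v_3$ to the first merge and $v_2,v_4$ to the second. Wire the outputs of the merges to the fork's inputs. Label the wires from $v_1,v_2$ by $\eta$, those from $v_3,v_4$ by $\zeta$, and the other two by $\xi$.

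Two wires can be forced to have the same value by cutting both and routing them through a coupler. Use a linear number of couplers to force equality of all wires with the same label. Finally, for each literal $\ell$ of $X$, cut two wires labelled $\ell$ and route them through the valve of $\ell$. The construction takes polynomial time, and it gives:

**(F)** An assignment $\sigma$ is winning exactly when no non-zero flow vanishes at all valves of false literals.

Order enemies arbitrarily. The profile is strict and mutual, with at most four friends per agent.

The two hosts of a Double house are *twins*, as are $s,s'$ and $a,b$. A pair of twins together with their common friends is a *book*. These common friends are pairwise enemies, and none of them is a twin. The edges are partitioned into *pieces*: the books, the remaining triangles, and the edges $ww'$. We need two facts about the graph.

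**(G1)** Every cycle of length at most 6 lies in one piece or is a chordless hexagon. In particular, cliques have size at most 3.

Indeed, a cycle that is not inside a piece either traverses a whole wire, and has length greater than 6, or goes round a valve through $m_1,m_2,p_2,p_1$. In the latter case it uses a host between $m_j$ and $p_j$ for each $j$, so it has length at least 6, and is chordless if its length is 6.

**(G2)** Every agent with four friends is an inner vertex of an induced path whose two ends have only three friends each.

The hosts of relays and the agents $a,b$ have three friends. For $e$, $e'$ and the hosts of a guard, take a path between the two relays of the wire. For a plug or $z_\ell$, take a path from an incoming relay through the plug and $z_\ell$ to $a$. For any other agent of a junction, take a path through the junction from an incoming relay to an outgoing relay.

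### Winning ⇒ Stable

Let $\sigma$ be winning. The partition $\pi=\pi_\sigma$ contains:

- all pairs $\{w,w'\}$;
- all home triangles, except those of Double houses in valves of false literals;
- $Q_\ell$ for each true literal $\ell$ of $X$;
- for each false literal $\ell$ of $X$, the triangle $\{z_\ell,a,b\}$, the pair $\{m_1,m_2\}$, and the two triangles formed by a plug and her hosts.

Nobody is sad in $\pi$. Suppose a non-empty $H$ reaches $\pi'$ and no deviator is worse off.

**Lemma 5.** *Every $S\in\pi'$ is a clique.*

*Proof.* The non-deviators in $S$ were together in $\pi$, so they are pairwise friends. Suppose $S$ is not a clique. We find two non-deviators in $S$ who are enemies.

Let $|S|\le6$. By (G1), $S$ induces a hexagon or a chordal graph. A chordal graph that is not complete has two non-adjacent vertices whose neighbourhoods are cliques [Dirac, 1961]. In either case $S$ contains two mutual enemies with at most two friends each in $S$. They are sad, so they are non-deviators.

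Let $|S|\ge7$. Then $S$ contains a deviator, and each deviator in $S$ has four friends in $S$. Starting from a deviator, follow the path of (G2) in both directions up to the first non-deviator. The two agents reached lie in $S$ and are enemies. ∎

Next we determine who can deviate. Let $\ell$ be a false literal of $X$. Agent $z_\ell$ and one of $a,b$ have their favourite clique, so they stay together. The only other clique that the second twin would accept separates them. So $\{z_\ell,a,b\}$ survives.

Agent $z_{\bar\ell}$ could deviate only to a clique containing $a$, and the plugs of $\ell$ only to a clique containing $z_\ell$. The plugs of $\bar\ell$ have their favourite clique. So none of these agents deviates, and $Q_{\bar\ell}$ survives. Every host now has her unique favourite among the cliques still available, as does every $w'$. They do not deviate either.

Each deviator is therefore a traveller, an agent $s$ or $s'$, or an agent $w$. By the rankings, her new clique contains a host who was not in her old one. Say that she *enters* this host's house. Since hosts do not deviate, she enters exactly one house.

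Consider an entered house with host set $K$, and let $P\in\pi$ be the triangle containing $K$. The new coalition of $K$ lies in another triangle, which meets $P$ only in $K$. So all $3-|K|$ agents of $P\setminus K$ deviate, while at most $3-|K|$ deviators enter. The sets $P\setminus K$ are disjoint, so

$$|H|\le\sum_{\text{entered houses}}(3-|K|)\le|H| .$$

Equality holds throughout. Hence the hosts of every entered house end up in a full triangle, and $H$ is the union of the sets $P\setminus K$. In particular no $w$ deviates. In the valve of a false literal, $m_1,m_2$ do not deviate, and the Double houses are not entered because their plugs stay.

Thus the deviators are exactly the residents of entered houses, and each entered house forms exactly one of its guest triangles. It follows that the four travellers of a wire all deviate or all stay. Give the wire value 1 in the first case and 0 in the second. The same description gives each junction constraint in the table. We obtain a non-zero flow that vanishes at the valves of false literals, contrary to (F). So $\pi$ is SSNS.

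### Stable ⇒ Winning

Let $\pi$ be SNS, and hence core-stable. Call an agent *crowded* if her coalition is not a clique and yet she is not sad.

**Lemma 6.** *A crowded agent is a twin. Her coalition contains her partner and at least two of their common friends, who are sad.*

*Proof.* Let $S\in\pi$ not be a clique. No singleton blocks, so by strict toxicity every member has at least two friends in $S$. Hence $|S|\ge4$. Recall that no two friends are both sad.

Let $|S|\le6$. A hexagon would make all its members sad. So by (G1), each block (biconnected component) of the graph on $S$ lies in a piece. An end block cannot be an edge. Nor can it be a triangle, since two of its members would be sad. Two end blocks would therefore need at least seven agents. So $S$ is a single block, consisting of twins and at least two of their common friends. The latter are sad.

Let $|S|\ge7$. Now every member without four friends in $S$ is sad. We first show that $S$ contains no twin who has only three friends. She would be sad, so her partner would be absent. Her friends in $S$ would then lack that partner and be sad as well.

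Consequently the travellers of wires and the agents $z_\ell$ are sad if they lie in $S$. The host of a Single house has two friends who are wire travellers and friends of each other. They are not both in $S$, so she too is sad if she lies in $S$.

Suppose $m_j$ or $p_j$ is in $S$ with four friends. Then both hosts of $\mathrm{Double}(m_j\mid u_j)$ are in $S$. They are not both sad, so $u_j\in S$, and $u_j$ is sad. The hosts of her home relay lie outside $S$, so each of them gets at best $[13]$. The home triangle of $u_j$ then blocks.

So only twins can have four friends in $S$, and the claim follows. ∎

An agent who is not crowded is sad or in a clique, so the rankings at the start of this appendix apply to her.

For $x\in X$, at most one of $z_x,z_{\bar x}$ shares a clique of $\pi$ with $a$. Choose $\ell\in\{x,\bar x\}$ such that $z_\ell$ does not. Then $Q_\ell\in\pi$, since otherwise it blocks. Let $\sigma$ make this literal true.

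Call a guest *ahead* if she shares a clique of $\pi$ with a host of a house where she is a guest. A resident who is neither ahead nor crowded is in her home triangle or strictly prefers it to her coalition. This yields:

**(∗)** If a guest is ahead at some house, then a resident of that house is ahead or crowded.

To see this, note that one host is in a pair or a guest triangle. Her twin, if any, is in the same clique or is apart from her. In the latter case the twin is not crowded and is in no triangle. So all hosts strictly prefer the home triangle, which would block if (∗) failed.

**Lemma 7.** *All home triangles belong to $\pi$, except possibly those of Double houses in valves of false literals.*

*Proof.* Consider a wire. If $e$ were ahead, the guard's hosts would each have $[14]$, have a pair, or be sad. Their triangle with $w$ is $[13]$ for them and $[12]$ for $w$, so it would block. Hence $e$ is not ahead. Travellers are never crowded, so (∗) at the first relay shows that no output of a junction is ahead.

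The host of a Single house is never crowded, and the home triangle is her favourite clique. So this triangle belongs to $\pi$ whenever the residents are neither ahead nor crowded. This covers every Single house whose residents are outputs. In a fork, $h_1$ and $h_2$ are therefore at home, so $s,s'$ are neither ahead nor crowded. This covers the remaining Single houses.

In particular, no guest of a Single house is ahead. Applying (∗) to merges and to the Double houses of valves shows that no input is ahead. Applying it to the last relay of each wire shows that no $e'$ is ahead. So no traveller is ahead.

Now take a Double house outside the valves of false literals, and suppose that all travellers among its guests are at home. No $w$ is sad, since $w'$ would then be sad too. A plug of a true literal $\ell$ lies in $Q_\ell\in\pi$. So the resident is the only common friend of the hosts who could be sad, and by Lemma 6 the hosts are not crowded. The home triangle is their favourite clique without a plug, so it belongs to $\pi$, as otherwise it blocks.

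Apply this observation first along the wires leaving couplers, forks and valves. These include all wires entering merges. Then apply it to the merges, along the wires leaving them, and finally to the valves of true literals. ∎

Suppose $\sigma$ is not winning, and take a non-zero flow as in (F). Move to her guest triangle each traveller on a wire or in a valve of value 1. In each fork with input value 1, move $s,s'$ to the guest triangle of the branch with value 1.

By Lemma 7 and the junction constraints, each house involved loses all its residents and forms exactly one guest triangle. Hosts stay where they are, and no other coalition changes. So the movers reach this partition, and each improves from $[24]$ to $[12]$, $[13]$ or $[23]$. This contradicts SNS. ∎

## C Class Properties

**Coalition lists.** In the notation of Appendix B, use the list

$$[12]\succ[13]\succ[23]\succ[14]\succ[24]\succ[1]\succ[2]\succ[3]\succ[4]\succ\{i\},$$

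omitting entries that do not exist. It contains every comparison that the pair and triangle conditions require. Coalitions with an enemy are unlisted, and so are strictly worse than $\{i\}$.

**Ordered weighted sums.** Over all $1\le s<n$, let $\varepsilon$ be the least of the weights $w_{s,1},w_{s,s}$, and let $W$ be the largest total weight. Choose an integer $M>W/\varepsilon$. Give value $M^k$ to friends on the $k$-th level from the bottom, and $-M^5$ to enemies.

An enemy-free coalition with best level $k$ has utility between $\varepsilon M^k$ and $WM^k<\varepsilon M^{k+1}$. This gives optimism. A coalition with an enemy has utility at most $WM^4-\varepsilon M^5<0$, which gives strict $\{k\text{-}1\}$-toxicity for all $k\ge0$. For the four named classes we may take $M=\max(n,3)$.

**Median games and social FHGs.** Give the levels the values $3n,3n+1,3n+2$ in increasing order, and give enemies the value 0. A pair with a friend $j$ has utility $v_i(j)/2$, and a coalition without friends has utility 0. Suppose $i$ has $f$ friends in a coalition of size $s\le n$.

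- If $f<s/2$, the median is 0 and the mean is at most $(3n+2)(1-1/s)/2<3n/2$.
- If $f>s/2$, the median is at least $3n$ and the mean is at least $3n(1+1/s)/2$. Both exceed $(3n+2)/2$.
- If $f=s/2$, the median is half the value of the worst friend present, and the mean is half the average value of the friends present.

These cases give weak toxicity, majority-appreciation and the even-split condition respectively.

**$r$-Approval.** For Theorem 3, give friends the values $4,3,2,1$ by rank and give enemies $-10$. Pairs and triangles are evaluated additively. If $r\ge4$, a coalition with an enemy and at most three friends has negative utility.

For fixed $r$, core stability can be verified in polynomial time. First test all coalitions of size at most $r$. Among larger coalitions, adding members never lowers a utility. So start from $N$ and, while more than $r$ agents remain, delete any agent who does not strictly prefer the current set to her coalition. No member of a blocking coalition of size greater than $r$ is ever deleted. Hence such a coalition exists exactly when the process stops with more than $r$ agents. For the strict core, delete only agents who are worse off, and check in addition that somebody in the final set is better off.

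**$\mathcal{WB}$-preferences.** These preferences satisfy (S1) and (S2), and any coalition with an enemy is strictly worse than being alone. Keep the layer agents of Section 5 and the friendships among them, and replace the other gadgets as follows.

Attach a separate pentagon to each layer agent $v$ who is not a selector, and let $v'$ be its agent $g_1$. For each $x\in X$, attach one pentagon to $\{x,\bar x\}$, with $g_1$ indifferent between the two, and put $x'=\bar x'=g_1$. Also add an agent $a_x$ whose only friends are $x$ and $\bar x$, tied. Both selectors rank $a_x$ first. Apart from this, each layer agent $v$ ranks her friends in the next layer highest, and ties $v'$ with all her other layer friends.

Let $\sigma$ be winning. Pair each false selector with her $a_x$, pair every other layer agent $v$ with $v'$, and form $\{g_2,g_3\},\{g_4,g_5\}$ in each pentagon. Agents paired with a best friend cannot gain, and without them $g_3,g_5$ have no friends. So a blocking coalition is a clique of active layer agents. Each member needs a friend ranked above her $v'$, hence one in the next layer. The clique therefore meets every layer and yields a satisfying extension of $\sigma$, a contradiction.

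Conversely, let $\pi$ be core-stable. All its coalitions are cliques, so by Lemma 1 each $g_1$ is paired with a layer agent. Let $\sigma$ make true the selectors paired in this way. If an extension of $\sigma$ satisfied $\varphi$, consider the clique formed by $\rho$, the true selectors and one true literal per clause. Each member $v$ would have a worst partner at least as good as $v'$ and a best partner strictly better than $v'$. This clique would block, so $\sigma$ is winning. ∎
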